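\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Sharp Tomaszewski-Type Inequalities\\ Beyond One Standard Deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X=\sum_{i=1}^n a_ix_i$, where $\sum_i a_i^2=1$ and the $x_i$ are independent uniform signs. Keller and Klein proved Tomaszewski's conjecture that $\Pr[|X|\le1]\ge1/2$. We prove that
\[
\Pr\big[|X|\le\sqrt{7/3}\,\big]\ge3/4\qquad\text{and}\qquad\Pr[|X|\le1.95]\ge7/8.
\]
The constants $3/4$ and $7/8$ are optimal: the largest possible value of $\Pr[X>t]$ is exactly $1/8$ for $\sqrt{7/3}\le t<\sqrt3$, and exactly $1/16$ for $1.95\le t<2$.

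The proof combines a Stein-type inequality for the signs conditioned on the event $X>t$ with a stopping time reduction. The first inequality also uses the theorem of Keller and Klein.
\end{abstract}

\section{Introduction}

\subsection{Background}

A \emph{Rademacher sum} is a random variable $X=\sum_{i=1}^n a_ix_i$, where the weights $a_i$ are real and the $x_i$ are independent and uniform in $\{-1,1\}$. It is \emph{normalized} if $\sum_i a_i^2=1$. In 1986, Tomaszewski asked whether a normalized sum always lies in $[-1,1]$ with probability at least $1/2$ (see~\cite{Guy}). After a series of partial results, among them~\cite{HK,BNR,BH}, the question was settled by Keller and Klein.

\begin{theorem}[\cite{KK}]\label{thm:KK}
Every normalized Rademacher sum satisfies $\Pr[|X|\le1]\ge1/2$.
\end{theorem}

This theorem determines one step of the maximal tail function
\[
F(t)=\sup\{\Pr[X>t]: X\text{ is a normalized Rademacher sum}\}.
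\]
Indeed, the sum of $k$ equal weights shows that
\begin{equation}\label{eq:lower}
F(t)\ge2^{-k}\qquad\text{for }t<\sqrt k.
\end{equation}
So $F=1/2$ on $[0,1)$ by symmetry, and Theorem~\ref{thm:KK} says precisely that $F=1/4$ on $[1,\sqrt2)$. Keller and Klein posed the problem of finding $F$ elsewhere.

Negative thresholds were treated by Hollom and Portier~\cite{HP}. For positive thresholds, a conjecture attributed to Edelman predicted that equal weights are always extremal; Pinelis~\cite{Pin15} disproved it. To our knowledge, the literature contains no interval to the right of $\sqrt2$ on which $F$ has been determined. The available upper bounds compare $X$ with a standard Gaussian $Z$ (e.g.,~\cite{BGH,Pin12,BD}). The best one we know of for $\sqrt2\le t\le2$ is due to Bentkus and Dzindzalieta~\cite{BD}: for all $t$,
\begin{equation}\label{eq:BD}
F(t)\le c_*\Pr[Z\ge t],\qquad\text{where }c_*=\frac1{4\Pr[Z\ge\sqrt2]}<3.18.
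\end{equation}

\subsection{Our results}

We determine $F$ on two further intervals.

\begin{theorem}\label{thm:main}
Every normalized Rademacher sum $X$ satisfies
\[
\text{\rm(a)}\quad\Pr\big[|X|\le\sqrt{7/3}\,\big]\ge\frac34,\qquad\qquad
\text{\rm(b)}\quad\Pr[|X|\le1.95]\ge\frac78.
\]
Consequently, by~\eqref{eq:lower},
\[
F(t)=\frac18\quad\text{for }\sqrt{7/3}\le t<\sqrt3,\qquad\quad
F(t)=\frac1{16}\quad\text{for }1.95\le t<2.
\]
\end{theorem}

Here $\sqrt{7/3}\approx1.528$. At the left endpoints of the two intervals, \eqref{eq:BD} gives about $0.201$ and $0.081$, and it is not sharp anywhere in them.

The intervals contain the customary Gaussian critical values $1.645$ and $1.96$. By conditioning on absolute values, as in Efron~\cite{Efron}, it follows that for independent symmetric variables $\xi_i$ the worst-case probability of $\sum\xi_i>t(\sum\xi_i^2)^{1/2}$ at these values is exactly $1/8$ and $1/16$, respectively.

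On the way we prove two more bounds, which we do not expect to be sharp.

\begin{theorem}\label{thm:jumps}
Every normalized Rademacher sum satisfies $\Pr[|X|\le\sqrt2]\ge7/10$ and $\Pr[|X|\le\sqrt3]\ge9/11$. Equivalently, $F(\sqrt2)\le3/20$ and $F(\sqrt3)\le1/11$.
\end{theorem}

At $t=\sqrt2$, both Theorem~\ref{thm:KK} and~\eqref{eq:BD} give only $1/4$. The bound at $\sqrt3$ shows that the first interval in Theorem~\ref{thm:main} cannot be extended to the right. We conjecture that it extends to the left as far as $\sqrt2$, but on $[\sqrt2,\sqrt{7/3})$ we prove only $1/8\le F\le3/20$.

\subsection{Our tools}

The proofs estimate the \emph{biases} $\theta_i=\E[x_i\mid X>t]$ of a hypothetical counterexample from both sides.

\paragraph{A stopping time reduction.} Keller and Klein~\cite[Section~5]{KK} reduced the case $a_1+a_2\ge1$ of their theorem to sums with fewer variables. We extend their argument to any number $k$ of large weights. For $t\ge\sqrt{k-1}$, a bound on $F(t)$ of size at least $2^{-k}$ needs to be checked only when the $k$ largest weights add up to at most $t$.

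\paragraph{A Stein-type inequality for the biases.} We show that if $\Pr[X>t]$ is large, then the biases are large. The starting point is the summation by parts identity behind Stein's method~\cite{Stein} and the zero bias transformation~\cite{GR}. We use it to count the edges of the cube that cross the level $t$. The resulting inequality replaces the Berry--Esseen estimates of~\cite{KK}, and it remains effective for weights as large as $t/2$.

\paragraph{Merging of variables.} Two assignments of the first few signs can be merged into one Rademacher sum, to which known tail bounds apply. This gives upper bounds on the biases.

\paragraph{Organization of the paper.} Section~\ref{sec:prelim} fixes notation and describes the cases of the proof. Sections~\ref{sec:minimal} and~\ref{sec:stein} develop the first two tools. Theorems~\ref{thm:main}(b) and~\ref{thm:jumps} are deduced in Section~\ref{sec:first}, and Theorem~\ref{thm:main}(a) in Sections~\ref{sec:case1}--\ref{sec:case3}. Section~\ref{sec:open} discusses open problems. Six evaluations of explicit polynomials are recorded in Appendix~\ref{app}.

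\section{Preliminaries and Structure of the Proof}\label{sec:prelim}

\subsection{Notation}

\paragraph{Setting.} The letter $X$ stands for a normalized Rademacher sum with $a_1\ge a_2\ge\dots\ge0$, padded with zero weights when needed. We put $s_k=a_1+\dots+a_k$. Given a threshold $t>0$ with $\Pr[X>t]>0$, we write
\[
p=\Pr[X>t],\qquad\theta_i=\E[x_i\mid X>t],\qquad\Theta=\sum_i a_i^2\theta_i.
\]
For a word $\epsilon\in\{+,-\}^k$, let $P_\epsilon$ be the probability of $X>t$ given $(x_1,\dots,x_k)=\epsilon$. Thus $2^kp=\sum_\epsilon P_\epsilon$, and given $X>t$, the word $\epsilon$ occurs with probability $P_\epsilon/(2^kp)$.

\paragraph{Known bounds.} If $Y$ is any Rademacher sum, $c\ge0$ and $u\ge c\sqrt{\Var Y}$, then $\Pr[Y>u]\le F(c)$. We use this without further comment. We have $F(0)\le1/2$ by symmetry and $F(1)\le1/4$ by Theorem~\ref{thm:KK}. From~\eqref{eq:BD} we need only
\begin{equation}\label{eq:far}
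\begin{gathered}
F(2.2)\le0.05,\qquad F(2.35)\le0.03,\qquad F(2.54)\le0.018,\\
F(2.7)\le0.012,\qquad F(3.5)\le0.001.
\end{gathered}
\end{equation}

\subsection{Basic lemmas -- merging and monotonicity}

\begin{lemma}[Merging]\label{lem:merge}
For $\epsilon,\epsilon'\in\{+,-\}^k$, let $m=\sum_{i:\epsilon_i=\epsilon_i'}a_i\epsilon_i$ and $d=\sum_{i:\epsilon_i\ne\epsilon_i'}a_i\epsilon_i$. Then
\[
P_\epsilon+P_{\epsilon'}=2\Pr[Y>t-m]
\]
for a Rademacher sum $Y$ of variance $1-\sum_{i\le k}a_i^2+d^2$.
\end{lemma}

\begin{proof}
The two words contribute $m+d$ and $m-d$ to $X$. Take $Y=dx_0+\sum_{i>k}a_ix_i$, where $x_0$ is a new sign.
\end{proof}

We call $t-m$ and $\Var Y$ the \emph{threshold} and the \emph{variance} of the pair $P_\epsilon+P_{\epsilon'}$.

\begin{lemma}\label{lem:mono}
\begin{enumerate}
\item[\rm(a)] $P_\epsilon$ does not decrease when a minus is replaced by a plus, or when a plus is exchanged with a minus to its left. Hence $1\ge\theta_1\ge\theta_2\ge\dots\ge0$.
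\item[\rm(b)] If $\sum_{i\le j}u_i\le\sum_{i\le j}u_i'$ for all $j$, then $\sum_i u_i\theta_i\le\sum_i u_i'\theta_i$.
\item[\rm(c)] If $s_k\le t$, then $\theta_1+\dots+\theta_k\le k-2+1/(2^kp)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Neither operation in (a) decreases $X$. Part (b) follows from (a) by Abel summation, since $\theta_i=0$ for large $i$. In (c), we have $x_1+\dots+x_k\le k-2$ except on the all-plus word, and $P_{+\dots+}\le1/2$ because $s_k\le t$.
\end{proof}

\subsection{Hard cases for the proof}

The tail probability $1/8$ is attained whenever $s_3-\sum_{i>3}a_i>t\ge\sqrt{7/3}$. For $t<\sqrt3$ this is a nonempty open set of weights, so an argument with any error term fails there. These sums are removed in Section~\ref{sec:minimal}.

A second example is $(3x_1+3x_2+x_3+x_4+x_5)/\sqrt{21}$, which is at least $\sqrt{7/3}$ with probability $1/8$. Thus additional sums with tail $1/8$ appear as soon as $t<\sqrt{7/3}$.

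\subsection{Structure of the proof}

Each of our four inequalities has the form $F(t)\le q$ and is proved by ruling out a minimal counterexample. We prove Theorem~\ref{thm:main}(b) first, then the two bounds of Theorem~\ref{thm:jumps}. All three are used for Theorem~\ref{thm:main}(a), whose proof has three cases.

\paragraph{Case 1: $s_2\ge1.1$.} We condition on two signs and use a small ball estimate (Section~\ref{sec:case1}).

\paragraph{Case 2: $s_2\le1.1$ and $s_4\le t$.} Merging gives an upper bound on the biases that contradicts the Stein-type inequality (Section~\ref{sec:case2}).

\paragraph{Case 3: $s_2\le1.1$ and $s_4>t$.} We condition on three signs and bound the eight resulting terms by the inequalities already proved (Section~\ref{sec:case3}).

\section{Minimal Counterexamples, via a Stopping Time Argument}\label{sec:minimal}

\begin{proposition}\label{prop:minimal}
Let $k\ge2$, $t\ge\sqrt{k-1}$ and $q\ge2^{-k}$. If $F(t)>q$, then there is a normalized sum $X$ with $p>q$ such that:
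\begin{enumerate}
\item[\rm(a)] every Rademacher sum $Y$ with fewer nonzero weights than $X$ satisfies $\Pr[Y>u]\le q$ for all $u\ge t\sqrt{\Var Y}$;
\item[\rm(b)] $a_1<1/t$;
\item[\rm(c)] $s_k\le t$.
\end{enumerate}
\end{proposition}

We call such an $X$ a \emph{minimal counterexample}. The stopping time and the estimate~\eqref{eq:spent} below are those of Keller and Klein, who treated $k=2$, $t=1$.

\begin{proof}
Choose a normalized sum with $\Pr[X>t]>q$ and with the least number $n$ of nonzero weights. This gives (a).

\medskip\noindent\textbf{Arranging (b).} Let $A\subseteq\{-1,1\}^n$ be the event $X>t$, and let $z$ be the point of its convex hull nearest to the origin. Then $|z|\ge\langle a,z\rangle>t$, and $\langle z/|z|,x\rangle\ge|z|>t$ for all $x\in A$. So the weights $z_i/|z|$ give another counterexample on $n$ variables, and they are smaller than $1/t$ in absolute value. We pass to this sum, changing signs and reordering.

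\medskip\noindent\textbf{Proving (c).} Suppose that $L=s_k-t>0$. Since $s_{k-1}\le\sqrt{k-1}\le t$, we have $a_k\ge L$. Let $Y=\sum_{i>k}a_ix_i$, and put $a_T=\sum_{i\in T}a_i$ for $T\subseteq\{1,\dots,k\}$. Conditioning on the set $T$ of negative signs among the first $k$, and using the symmetry of $Y$ for $T=\emptyset$, we get
\begin{equation}\label{eq:expand}
2^kp-1=\sum_{T\ne\emptyset}\Pr[Y>2a_T-L]-\Pr[Y\ge L].
\end{equation}
Each event on the right implies $Y\ge L$. So each is contained in the event $H$ that some partial sum $\sum_{k<i\le j}a_ix_i$ is at least $L$.

On $H$, condition on the first such $j$ and on $x_{k+1},\dots,x_j$, and denote the conditional probability by $\Pr'$. Let $y\ge L$ be the value of this partial sum and let $R=\sum_{i>j}a_ix_i$. As $y-L<a_j$,
\begin{equation}\label{eq:spent}
\sum_{k<i\le j}a_i^2\ge a_j\sum_{k<i\le j}a_i\ge(y-L)y.
\end{equation}
Define
\[
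X'=\sum_{i\le k}(a_i-y)x_i+R,\qquad t'=t-(k-1)y.
\]
We have $y<s_{k+1}-t\le\sqrt{k+1}-t\le t/(k-1)$, where the last step uses $t\ge\sqrt{k-1}$. Hence $t'>0$. By~\eqref{eq:spent},
\[
\Var X'\le1-2y(t+L)+ky^2-(y-L)y\le1-2yt+(k-1)y^2,
\]
and
\[
\Big(\frac{t'}t\Big)^2-\big(1-2yt+(k-1)y^2\big)=y\Big(1-\frac{k-1}{t^2}\Big)(t+t')\ge0.
\]
Thus $t'\ge t\sqrt{\Var X'}$. Since $X'$ has fewer nonzero weights than $X$, part (a) gives
\[
2^kq\ge2^k\Pr[X'>t']=\sum_T\Pr\big[R>y-L+2a_T-2|T|y\big].
\]
By symmetry, the term $T=\emptyset$ equals $1-\Pr[R\ge L-y]=1-\Pr'[Y\ge L]$. Every other term is at least $\Pr[R>2a_T-L-y]=\Pr'[Y>2a_T-L]$. So under the conditioning, the right side of~\eqref{eq:expand} is at most $2^kq-1$. Averaging gives
\[
2^kp-1\le\Pr[H]\,(2^kq-1)\le2^kq-1,
\]
contrary to $p>q$.
\end{proof}

\section{A Stein-Type Inequality for the Biases}\label{sec:stein}

Let
\[
f(x)=x+\frac{x^3}3+\frac{x^5}{15}+\frac{x^7}{105},\qquad\gamma(a)=\frac{2a^2}3+\frac{4a^4}{15}.
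\]
Given $t>0$ and $0<q\le1/4$, put $K=1/(2q)-1$ and
\[
I(a)=f(t-2a)+af'(t-2a),\qquad J(a)=I(a)+(K-1)a\gamma(a).
\]

\begin{proposition}\label{prop:stein}
Suppose that $a_1\le t/2$ and $p>q$. Let $\alpha\ge0$ and $0\le r\le(\sqrt{t^2+8}-t)/4$. Then
\[
\sum_i w(a_i)\theta_i>\alpha(t+r)-K,\qquad\text{where }w(a)=a\big(\alpha-J(a)\big)+\alpha ra^2.
\]
\end{proposition}

We use the proposition through the following consequences.

\begin{corollary}\label{cor:bias}
Suppose that $a_1\le1/t$ and $p>q$.
\begin{enumerate}
\item[\rm(a)] If $(t,q)=(\sqrt2,3/20)$, then $\Theta>0.55$.
\item[\rm(b)] If $(t,q)=(\sqrt3,1/11)$, then $\Theta>43/64$.
\item[\rm(c)] If $(t,q)=(1.95,1/16)$, then $\theta_1+\theta_2+\theta_3+\theta_4>3$.
\item[\rm(d)] If $(t,q)=(\sqrt{7/3},1/8)$, $s_2\le1.1$ and $s_3\le t$, then $1.6\theta_1+\theta_2+\theta_3+\theta_4>2.7$.
\end{enumerate}
\end{corollary}

\subsection{Proof of Proposition~\ref{prop:stein}}

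Let $X_i^\pm=X-a_ix_i\pm a_i$ be the values of $X$ at the two ends of a random edge in direction $i$. For any functions $g,h$,
\begin{equation}\label{eq:parts}
\E[Xh(X)]=\sum_i\frac{a_i}2\E[h(X_i^+)-h(X_i^-)],\qquad
\E[g(X)]=\sum_i\frac{a_i^2}2\E[g(X_i^+)+g(X_i^-)].
\end{equation}
Moreover,
\begin{equation}\label{eq:ends}
\Pr[X_i^\pm>t]=\Pr[X>t\mid x_i=\pm1]=p(1\pm\theta_i).
\end{equation}
The first lemma bounds the mass in $[-t,t]$ from below in terms of the edges that leave this interval.

\begin{lemma}\label{lem:inside}
If $a_1\le t/2$ and $p>q$, then $\sum_i a_i\theta_iJ(a_i)<K$.
\end{lemma}

\begin{proof}
Let $h=f$ and $g=f'$ on $[-t,t]$, and let both vanish elsewhere. Since $f'(x)-xf(x)=1-x^8/105\le1$, the identities~\eqref{eq:parts} give $1-2p\ge\sum_i\E D_i$, where
\[
D_i=\frac{a_i^2}2\big(g(X_i^+)+g(X_i^-)\big)-\frac{a_i}2\big(h(X_i^+)-h(X_i^-)\big).
\]
If both ends of the edge lie outside $[-t,t]$, then $D_i=0$. There are two other possibilities.

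\emph{Both ends lie in $[-t,t]$.} By~\eqref{eq:ends} and symmetry, this has probability $1-2p(1+\theta_i)$. Taylor expansion gives
\[
\frac{f'(m+a)+f'(m-a)}2-\frac{f(m+a)-f(m-a)}{2a}
=\frac{a^2}3f'''(m)+\frac{a^4}{30}f^{(5)}(m)+\frac{a^6}{840}f^{(7)}(m).
\]
As $f'''\ge2$, $f^{(5)}\ge8$ and $f^{(7)}\ge0$, we obtain $D_i\ge a_i^2\gamma(a_i)$.

\emph{Exactly one end lies in $[-t,t]$.} The event $X_i^-\le t<X_i^+$ has probability $2p\theta_i$. On it, $X_i^->t-2a_i\ge0$. Since $f$ and $f'$ increase on $[0,\infty)$,
\[
D_i=\frac{a_i}2\big(f(X_i^-)+a_if'(X_i^-)\big)\ge\frac{a_i}2I(a_i).
\]
Edges crossing $-t$ contribute the same amount, because $f$ is odd.

Summing and dividing by $2p$, we find that $\kappa=1/(2p)-1$ satisfies
\[
\kappa\ge\sum_i a_i\theta_iI(a_i)+\sum_i a_i^2\gamma(a_i)(\kappa-\theta_i).
\]
The coefficient of $\kappa$ on the right is at most $\gamma(1)<1$, and $\kappa<K$. So the inequality holds strictly with $K$ in place of $\kappa$. Finally, $K-\theta_i\ge(K-1)\theta_i$.
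\end{proof}

The second lemma says that small biases force $X$ to overshoot the threshold.

\begin{lemma}\label{lem:excess}
We have $\displaystyle\sum_i a_i\theta_i\ge t+\frac{\sqrt{t^2+8}-t}4\,(1-\Theta)$.
\end{lemma}

\begin{proof}
Let $e_j=\E(X-t)_+^j$, so that $\sum_i a_i\theta_i=\E[X\mid X>t]=t+e_1/p$. Apply~\eqref{eq:parts} to $h(x)=(x-t)_+$ and keep only the edges with $X_i^->t$. By~\eqref{eq:ends},
\begin{equation}\label{eq:e1}
te_1+e_2\ge\sum_i a_i^2\,p(1-\theta_i)=p(1-\Theta).
\end{equation}
Next take $h(x)=(x-t)_+^2$. Its derivative is convex, so $h(X_i^+)-h(X_i^-)\le a_i(h'(X_i^+)+h'(X_i^-))$. Hence~\eqref{eq:parts} gives $te_2+e_3\le2e_1$.

By Cauchy--Schwarz, $e_3\ge e_2^2/e_1$. So $z=e_2/e_1$ satisfies $z^2+tz\le2$, whence $t+z\le(t+\sqrt{t^2+8})/2$. Substituting this in~\eqref{eq:e1} gives the claim.
\end{proof}

As $\Theta\le1$, Lemma~\ref{lem:excess} implies $\alpha(t+r)\le\sum_i(\alpha a_i+\alpha ra_i^2)\theta_i$. Combining this with Lemma~\ref{lem:inside} proves Proposition~\ref{prop:stein}.

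\subsection{Proof of Corollary~\ref{cor:bias}}

In all four cases, $a_1\le1/t\le t/2$. We use the following parameters.
\[
\begin{array}{c|cc|ccc|cc}
 &t&K&\alpha&\beta&r&B&C\\ \hline
\text{(a)}&\sqrt2&7/3&2.46&2.91&0.43&4&2.2\\
\text{(b)}&\sqrt3&9/2&3.95&4.22&0.396&5.8&3.9\\
\text{(c)}&1.95&7&5.66&5.902&0.37&8&6\\
\text{(d)}&\sqrt{7/3}&3&2.927&3.36&0.421&4.6&2.7
\end{array}
\]
In each row, $r\le(\sqrt{t^2+8}-t)/4$, $\beta+\alpha r\le B$ and $\alpha(t+r)-K\ge C$. We check in Appendix~\ref{app} that
\begin{equation}\label{eq:J}
\begin{aligned}
J(a)&\ge\alpha-\beta a&&\text{for all }a\ge0,\text{ in every row},\\
J(a)&\ge2.93&&\text{for }0\le a\le0.513,\text{ in row (c)},\\
J(a)&\ge1.32&&\text{for }0\le a\le0.655,\text{ in row (d)}.
\end{aligned}
\end{equation}
Thus $w(a)\le Ba^2$, while Proposition~\ref{prop:stein} gives $\sum_i w(a_i)\theta_i>C$. In particular $\Theta>C/B$, which proves (a) and (b). Note also that every partial sum of the sequence $w(a_i)$ is at most $B$.

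In (c), all weights are at most $1/t<0.513$, so $w(a_i)\le2.73a_i+2.1a_i^2\le2$. By Lemma~\ref{lem:mono}(b),
\[
6<\sum_i w(a_i)\theta_i\le2(\theta_1+\theta_2+\theta_3+\theta_4).
\]

In (d), all weights are at most $1/t<0.655$, so $w(a_i)\le\omega(a_i)$, where $\omega(a)=1.61a+1.24a^2$. This function is convex and increasing on $[0,\infty)$, and $(a_1,a_2,a_3)$ is weakly majorized by $(0.655,0.445,0.428)$. Since $\omega(0.655)\le1.6$ and $\omega(0.428)\le\omega(0.445)\le1$, the first three partial sums of the $w(a_i)$ are at most $1.6$, $2.6$ and $3.6$. The others are at most $4.6$. By Lemma~\ref{lem:mono}(b),
\[
2.7<\sum_i w(a_i)\theta_i\le1.6\theta_1+\theta_2+\theta_3+\theta_4.
\]
This proves the corollary.

\section{Proofs of Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:jumps}}\label{sec:first}

\subsection{The bound $F(1.95)\le1/16$}

If the bound fails, take a minimal counterexample with $k=4$. Since $s_4\le t$ and $p>1/16$, Lemma~\ref{lem:mono}(c) gives $\theta_1+\dots+\theta_4<3$. This contradicts Corollary~\ref{cor:bias}(c).

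\subsection{The bound $F(\sqrt2)\le3/20$}

We first dispose of a large leading weight by conditioning on its sign, as in~\cite{BGH,BD}. For $t\ge1$, Cauchy--Schwarz gives $t-a_1\ge\sqrt{t^2-1}\sqrt{1-a_1^2}$. Therefore
\begin{equation}\label{eq:one}
a_1\ge\frac12\quad\Longrightarrow\quad2p\le F\big(\sqrt{t^2-1}\big)+F\Big(\frac{2t+1}{\sqrt3}\Big).
\end{equation}
In the opposite case, Lemma~\ref{lem:mono}(b) gives
\begin{equation}\label{eq:quarter}
a_1\le\frac12\quad\Longrightarrow\quad\Theta\le\frac{\theta_1+\theta_2+\theta_3+\theta_4}4.
\end{equation}

Now take a minimal counterexample for $(t,q)=(\sqrt2,3/20)$, with $k=3$. If $a_1\ge1/2$, then $2p\le F(1)+F(2.2)\le0.3$ by~\eqref{eq:one}, which is impossible. So $a_1<1/2$.

The pair $P_{-+++}+P_{+-++}$ has threshold $t-a_3-a_4$ and variance
\[
v=1-a_3^2-a_4^2-2a_1a_2\le1-2a_3^2-2a_4^2.
\]
By Cauchy--Schwarz, $(a_3+a_4+\sqrt v)^2\le2(2a_3^2+2a_4^2+v)\le t^2$. Hence this pair is at most $2F(1)\le1/2$. Also, $s_3\le t$ gives $P_{++++}+P_{+++-}=2P_{+++}\le1$, and $P_{++-+}\le P_{+++-}$. Words with two or more minuses have a nonpositive sum, so
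\[
16p(\theta_1+\dots+\theta_4)\le4P_{++++}+2(P_{+++-}+P_{++-+})+2(P_{+-++}+P_{-+++})\le5.
\]
By~\eqref{eq:quarter}, $\Theta\le5/(64p)<25/48<0.55$. This contradicts Corollary~\ref{cor:bias}(a).

\subsection{The bound $F(\sqrt3)\le1/11$}

Take a minimal counterexample with $k=4$. If $a_1\ge1/2$, then~\eqref{eq:one} gives
\[
2p\le F(\sqrt2)+F(2.54)\le0.168<2/11,
\]
which is impossible. Otherwise, \eqref{eq:quarter} and Lemma~\ref{lem:mono}(c) give $\Theta<(2+11/16)/4=43/64$. This contradicts Corollary~\ref{cor:bias}(b).

\section{Theorem~\ref{thm:main}(a) for $s_2\ge1.1$}\label{sec:case1}

In Sections~\ref{sec:case1}--\ref{sec:case3} we set $t=\sqrt{7/3}$ and assume that $F(t)>1/8$. We let $X$ be a minimal counterexample with $k=3$, so that
\[
p>1/8,\qquad a_1<1/t<0.655,\qquad s_3\le t.
\]
The first case needs a crude small ball estimate. Its proof uses the stopping rule of~\cite{BNR,BH}.

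\begin{lemma}\label{lem:ball}
Let $u>0$ and let $\ell\ge1$ be an integer. If a Rademacher sum $Y$ has all its weights in $[0,u]$ and $\Var Y\le\ell u^2$, then $\Pr[|Y|\le u]\ge2^{-\ell}$.
\end{lemma}

\begin{proof}
For $\ell=1$ this is Theorem~\ref{thm:KK}. Let $\ell\ge2$, scale so that $u=1$, and let $b_1\ge b_2\ge\cdots$ be the weights and $Y_j$ the partial sums. Stop at the first $j\ge1$ with $|Y_j|+b_{j+1}>1$. If this never happens, then $|Y|\le1$.

Otherwise, condition on the signs up to time $j$. Then $y=|Y_j|$ satisfies $1-b_1<y\le1$. Writing $R=Y-Y_j$, the conditional probability of $|Y|>1$ is
\[
\Pr[R>1-y]+\Pr[R>1+y]\le\frac12+\Pr[R>2-b_1].
\]
The weights of $R$ are at most $2-b_1$. Also $\Var R\le\ell-b_1^2\le(\ell-1)(2-b_1)^2$, since the difference of the last two expressions is $2(\ell-2)(1-b_1)+\ell(1-b_1)^2$. By induction, $\Pr[R>2-b_1]\le1/2-2^{-\ell}$, and the lemma follows.
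\end{proof}

Suppose that $s_2\ge1.1$, and put $u=t-s_2>0$. The weights of $\sum_{i>2}a_ix_i$ are at most $u$, because $s_3\le t$. Its variance is at most
\[
1-\frac{s_2^2}2=3u^2-\frac72\Big(s_2-\frac{6t}7\Big)^2\le3u^2.
\]
So Lemma~\ref{lem:ball} gives $P_{++}\le7/16$.

Since $0.55\le a_1\le0.655$, we have $2a_1a_2\ge2a_1(1.1-a_1)\ge0.58$. The pair $P_{+-}+P_{-+}$ therefore has threshold $t$ and variance at most $0.42$, so it is at most $2F(2.35)$. Finally, $t+s_2>2.6$ and $1-s_2^2/2<0.4$, so $P_{--}\le F(3.5)$. By~\eqref{eq:far},
\[
4p\le\frac7{16}+0.06+0.001<\frac12,
\]
a contradiction.

\section{Theorem~\ref{thm:main}(a) for $s_2\le1.1$, $s_4\le t$}\label{sec:case2}

We begin with an inequality that holds for all weights and explains the choice of $t$. The pair $P_{+-++}+P_{++-+}$ has threshold $t-a_1-a_4$ and variance $v'=1-a_1^2-a_4^2-2a_2a_3\le1-a_1^2-3a_4^2$. By Cauchy--Schwarz,
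\[
\big(a_1+a_4+\sqrt{v'}\big)^2\le\Big(1+\frac13+1\Big)(a_1^2+3a_4^2+v')\le\frac73.
\]
Thus Theorem~\ref{thm:KK} yields
\begin{equation}\label{eq:pair}
P_{+-++}+P_{++-+}\le\frac12.
\end{equation}

Suppose now that $s_2\le1.1$ and $s_4\le t$. Then $P_{+++-}\le P_{++++}\le1/2$. Also $P_{-+++}\le1/4$, by~\eqref{eq:pair} and Lemma~\ref{lem:mono}(a). The linear form $1.6x_1+x_2+x_3+x_4$ is at most $0.6$ on words with two or more minuses. Taking its expectation given $X>t$, we obtain
\begin{align*}
1.6\theta_1+\theta_2+\theta_3+\theta_4
&\le0.6+\frac{4P_{++++}+2(P_{+++-}+P_{++-+}+P_{+-++})+0.8P_{-+++}}{16p}\\
&\le0.6+\frac{2+2+0.2}2=2.7.
\end{align*}
This contradicts Corollary~\ref{cor:bias}(d).

\section{The Remaining Case: $s_2\le1.1$, $s_4>t$}\label{sec:case3}

\paragraph{Auxiliary estimates.} Put
\[
b=\frac{t-a_1}3,\qquad v=1-a_1^2-2a_2a_3.
\]
The assumption $s_4>t$ means that $a_2+a_3+a_4>3b$. It implies $a_1>t/4>b$, $a_2>b$, $a_2+2a_3>3b$ and $a_2+a_3>2b$. Moreover, $3a_2+1.7a_1\le2.35s_2<1.7t$. Therefore
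\begin{equation}\label{eq:a2}
b<a_2<1.7b,\qquad2a_2a_3>a_2(3b-a_2)\ge2b^2.
\end{equation}
As a function of $a_1\ge t/4$, the quantity $a_1^2+2b^2$ is increasing, and it equals $7/16$ at $a_1=t/4$. We also have the identity $\frac{27}4b^2-(1-a_1^2)=\frac74(a_1-\frac{3t}7)^2$. Together with~\eqref{eq:a2}, these give
\begin{equation}\label{eq:v}
v\le\frac9{16},\qquad1-a_1^2\le\frac{27}4b^2,\qquad v\le\frac{19}4b^2.
\end{equation}

\paragraph{Elimination step.} Conditioning on three signs,
\begin{equation}\label{eq:eight}
8p=P_{+++}+(P_{++-}+P_{+-+})+(P_{-++}+P_{+--})+(P_{-+-}+P_{--+})+P_{---}.
\end{equation}
The first and the third pair have variance $v$, and thresholds $3b$ and $t+a_1$, respectively. The sum $R=\sum_{i>3}a_ix_i$ has variance at most $v$. Since $3t/4<s_3\le t$ and $\sqrt v\le3/4$,
\[
P_{+++}\le\frac12,\qquad P_{---}\le F(7t/3)\le0.001.
\]
We bound the three pairs in two sub-cases.

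\subsection{Sub-case $9b^2\ge2v$}

The first pair is at most $2F(\sqrt2)\le0.3$, by Theorem~\ref{thm:jumps}. The third has threshold at least $5t/4$, so it is at most $2F(5t/3)\le2F(2.54)\le0.036$.

We estimate the terms of the second pair separately. Since $3b+a_2+a_3>5b\ge\frac53\sqrt{2v}$,
\[
P_{+--}=\Pr[R>3b+a_2+a_3]\le F(2.35)\le0.03.
\]
Let $c=s_3/3\in(t/4,t/3]$. Then $t+a_1-a_2-a_3\ge t-c>0$ and $\Var R\le1-3c^2$, while
\[
(t-c)^2-t^2(1-3c^2)=2c(4c-t)>0.
\]
Hence $P_{-++}\le1/8$, by Proposition~\ref{prop:minimal}(a) applied to $R$. Now~\eqref{eq:eight} gives
\[
8p\le0.5+0.3+(0.125+0.03)+0.036+0.001=0.992,
\]
a contradiction.

\subsection{Sub-case $9b^2<2v$}

\paragraph{The first pair.} By~\eqref{eq:v}, $2a_2a_3=1-a_1^2-v<\frac94b^2$. Since $b<a_2<1.7b$, convexity gives
\[
a_2+a_3<a_2+\frac{9b^2}{8a_2}<2.37b,
\]
and so $a_4>0.63b$. The pair $P_{++--}+P_{+-+-}$ thus has threshold $3b+a_4>3.63b$ and variance $v-a_4^2<4.36b^2$. As $3.63^2>3\cdot4.36$, it is at most $2F(\sqrt3)\le2/11$. Averaging with~\eqref{eq:pair}, we get
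\[
P_{++-}+P_{+-+}\le\frac14+\frac1{11}.
\]

\paragraph{The third pair.} By~\eqref{eq:a2}, $9b^2<2v<2-2a_1^2-4b^2$, so $13b^2+2a_1^2<2$. The left side decreases in $a_1$ on $[0,1/2]$ and exceeds $2.02$ at $a_1=1/2$. Hence $a_1>1/2$. As $(t+1/2)/(3/4)>2.7$, the third pair is at most $2F(2.7)\le0.024$.

\paragraph{The second pair.} Its threshold is $t$. With $m=(a_2+a_3)/2\in(b,a_1]$, its variance is
\[
1-2a_1(a_2+a_3)+2a_2a_3\le1-4a_1m+2m^2\le1-(4a_1b-2b^2).
\]
The function $4a_1b-2b^2$ is concave in $a_1$, and it exceeds $0.45$ at both $a_1=1/2$ and $a_1=1/t$. So the variance is at most $0.55<(t/1.95)^2$. By Theorem~\ref{thm:main}(b), the second pair is at most $1/8$.

\medskip
Substituting in~\eqref{eq:eight},
\[
8p\le\frac12+\Big(\frac14+\frac1{11}\Big)+\frac18+0.024+0.001<0.991.
\]
This contradiction rules out the last case, and Theorem~\ref{thm:main} follows.

\section{Open Problems}\label{sec:open}

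\paragraph{The full intervals.} We expect both steps of $F$ found here to begin where the preceding step ends.

\begin{conjecture}
$F(\sqrt2)=1/8$ and $F(\sqrt3)=1/16$.
\end{conjecture}

The first assertion, applied to $(x_0+X)/\sqrt2$, contains Theorem~\ref{thm:KK}. Proposition~\ref{prop:minimal} applies at both conjectured thresholds. One remaining obstacle is that a proof must distinguish strict from weak inequalities. For the weights $(2,1,1,1,1)/\sqrt8$ and for eight equal weights, $\Pr[X\ge\sqrt2]$ equals $5/32$ and $37/256$, respectively, and both exceed $1/8$.

\paragraph{Further steps.} For which $k$ is $F=2^{-k}$ on an interval to the left of $\sqrt k$ and ending there? By Theorems~\ref{thm:KK} and~\ref{thm:main}, this holds for $k\le4$. It fails for $k=9$, since sixteen equal weights give $\Pr[X\ge3]=137/65536>2^{-9}$.

\appendix

\section{Proof of Inequality~\eqref{eq:J}}\label{app}

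Writing $s=t-2a$, we have
\[
J'(a)=-f'(s)-2af''(s)+(K-1)\Big(2a^2+\frac43a^4\Big),\qquad
J''(a)=4af'''(s)+(K-1)\Big(4a+\frac{16}3a^3\Big).
\]
So $J$ is convex on $[0,\infty)$ and lies above its tangents. Direct substitution gives the following values, each with an error of less than $10^{-4}$.
\[
\begin{array}{c|c|ccc}
\text{row}&a&J(a)&-J'(a)&J(a)-aJ'(a)\\ \hline
\text{(a)}&0.32&1.5341&2.9000&2.4621\\
\text{(b)}&0.36&2.4336&4.2182&3.9522\\
\text{(c)}&0.37&3.4768&5.9016&5.6604\\
\text{(d)}&0.33&1.8215&3.3520&2.9276\\ \hline
\text{(c)}&0.513&2.9311&1.6778&\\
\text{(d)}&0.6&1.3357&0.1697&
\end{array}
\]
Each of the first four tangents has intercept at least $\alpha$ and slope at least $-\beta$. This proves the first line of~\eqref{eq:J}. The fifth tangent is at least $2.93$ on $[0,0.513]$, and the sixth is at least $1.32$ on $[0,0.655]$. This proves the other two lines.

\end{document}
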